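# Exact constants on the learning frontier: how many minority examples for the F-measure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the minority class has probability $p\to0$, the balanced risk can be learned over a VC class as soon as the expected number $np$ of minority examples diverges. We determine where this principle stops within the family of $F_\beta$-measures, and what replaces it. Suppose that $\omega=\beta^2p\to0$. Securing a fraction $\rho$ of the $F_\beta$-measure of the best linear classifier in $\mathbb R^D$, $D\ge2$, takes
$$np\sim c(\rho)\,\lfloor D/2\rfloor\,\omega^{-1}\log(1/\omega)$$
minority examples. We compute $c(\rho)$ exactly for three kinds of rules, and the three answers differ. Empirical maximization needs $1/\rho$ times as many examples as the best rule returning a linear classifier. As $\rho\to1$, the latter needs four times as many as an aggregation rule, which is optimal among all rules. The same constants hold for the worst class of VC dimension $d$, with $d$ in place of $\lfloor D/2\rfloor$.

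## 1 Introduction

Let $(X,Y)$ be a random pair with label $Y\in\{-1,1\}$, and suppose that $p=\mathbb P(Y=1)$ is small. The error probability is then a poor criterion, since always predicting $-1$ nearly minimizes it. Two common substitutes are the balanced risk, which averages the two class-conditional errors, and the $F_\beta$-measure, which is a weighted harmonic mean of precision and recall.

Aghbalou, Portier and Sabourin (2023) study the balanced risk under *relative rarity*, meaning that $p\to0$ as the sample size $n$ grows. For VC-type classes they replace earlier bounds of order $1/(p\sqrt n)$ by bounds of order $1/\sqrt{np}$, up to logarithms. They describe a learning frontier in the $(n,p)$ plane and propose extending their analysis to the $F_1$-measure, recall and their variants. The $F_\beta$-measures with $\beta\ge1$ interpolate between these two metrics, and we ask how far the extension can go.

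The criterion has to be rescaled for this question to be meaningful. Write $\omega=\beta^2p$. If $\mathbb P(Y=1\mid X)\le Cp$, as in the nearest neighbor analysis of that paper, every classifier has $F_\beta\le2C\omega$. Every rule is then consistent in the additive sense once $\omega\to0$. We therefore study the *fraction* of the best $F_\beta$-measure that a rule can guarantee.

Most of the theory of the F-measure keeps $p$ bounded away from zero. This includes the consistency results of Koyejo et al. (2014), the rates of Yan et al. (2018) and the minimax analysis of Chzhen (2019). Singh and Khim (2022) allow $p\to0$ and bound the additive regret of plug-in rules under smoothness assumptions. Chatterji et al. (2022) prove nonparametric lower bounds for the balanced risk in terms of the minority sample size. The observation closest to our work is due to Lipton et al. (2014). They argue, and confirm by simulation, that choosing the threshold of an uninformative score by maximizing the empirical $F_1$-measure goes wrong when $n$ is below about $p^{-2}$. Their argument concerns that procedure only.

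For the standard risk, rules that leave the class can improve on empirical risk minimization by logarithmic factors when the optimal error is small (Hanneke et al., 2024; Mathiasen et al., 2026). Those results hold up to universal constants. Lower bounds with explicit constants appear in Audibert (2009) and Kontorovich and Pinelis (2019). We know of no earlier result that identifies the exact constant for the F-measure, for any kind of rule.

We make two contributions.

**1.** We prove three lower bounds on the sample size: one for the empirical maximizer, one for *proper* rules (those returning a member of the class), and one for all rules. They hold even when the law of $X$ is known and $\mathbb P(Y=1\mid X)=O(p)$.

**2.** We show that each bound is attained, constant included. The optimal proper rule is the empirical maximizer followed by a test. The optimal unrestricted rule is built from a sequential mixture. The dimension in the constant counts only the small sets of the class. For linear classifiers it is $\lfloor D/2\rfloor$, whereas the VC dimension is $D+1$.

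**Outline.** Section 2 gives the framework and two examples. Section 3 states the lower bounds and Section 4 the matching guarantees. Section 5 tabulates the constants. The proofs are in the appendices.

## 2 Definitions and notation

Let $P$ be the law of $(X,Y)$, with $X\in\mathcal X$. Let $P_X$ be the law of $X$, let $P_+$ be its law given $Y=1$, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$. A classifier is identified with the set $A$ on which it predicts $+1$. For $\beta\ge1$,
$$F_\beta(A)=\frac{(1+\beta^2)\,p\,P_+(A)}{\beta^2p+P_X(A)} .$$
Put $\omega=\beta^2p$ and $L=\log(1/\omega)$. For a set, or more generally a function $g:\mathcal X\to[0,1]$, define
$$t(g)=\frac{P_+(g)}{\omega},\qquad s(g)=\frac{P_X(g)}{\omega},\qquad f(g)=\frac{t(g)}{1+s(g)} .$$
Then $F_\beta=(1+\beta^2)pf$, so ratios of $F_\beta$-measures are ratios of values of $f$.

Throughout, $\mathcal G$ is a fixed VC class of sets which contains $\mathcal X$ and satisfies the usual measurability conditions. Thus
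$$f^*:=\sup_{A\in\mathcal G}f(A)\ \ge\ f(\mathcal X)=\frac1{1+\omega}.$$
A *rule* $\hat A$ maps $n$ independent observations from $P$ to a set. It may be randomized and may depend on $n,p,\beta$ and $\mathcal G$. Its guaranteed ratio is
$$\rho_n(\hat A)=\inf_{P:\,P(Y=1)=p}\ \mathbb E\left[1\wedge\frac{f(\hat A)}{f^*}\right].$$

Let $\hat p$, $P_{n,X}$ and $P_{n,+}$ be the empirical versions of $p$, $P_X$ and $P_+$. Set
$$\hat t(A)=\frac{P_{n,+}(A)}{\omega},\qquad \hat f(A)=\frac{P_{n,+}(A)}{\beta^2\hat p+P_{n,X}(A)},$$
with both equal to zero if $\hat p=0$. The *empirical maximizer* $\hat A_{\rm erm}$ is any maximizer over $\mathcal G$ of the empirical $F_\beta$-measure, or equivalently of $\hat f$.

A *trace* of $\mathcal G$ on a finite set $T$ is a set $A\cap T$ with $A\in\mathcal G$. For an integer $d\ge1$, we use one condition for the guarantees and one for the lower bounds.

**(G1)** There is $b\ge0$ such that, for every finite $T$ and every $j\ge0$, at most $(|T|+1)^d(j+2)^b$ traces on $T$ have $j$ or fewer elements.

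**(G2)** For every $M\ge1$ there is a set of distinct points, made of one *core*, $d$ blocks of $M$ *cells*, and $dM+1$ *blockers*, on which:

- (a) the core together with any one cell from each block is a trace;
- (b) every trace with $k$ blockers has at most $k+d$ cells.

Condition (G1) is a bound on what is called shallow-cell complexity in computational geometry (Chan et al., 2012).

**Motivating examples.**

1. *Linear classifiers.* The sets $\{x\in\mathbb R^D:a^\top x+a_0\ge0\}$, with $D\ge2$, satisfy both conditions with $d=\lfloor D/2\rfloor$. This is Lemma A.3.

2. *General VC classes.* Take a class of VC dimension $d$ and add $\mathcal X$ to it. By Sauer's lemma, (G1) holds with $b=1$. Some such classes also satisfy (G2). One consists of the sets $\{0\}\cup S\subset\mathbb N$, where $S$ is a set of at most $d$ positive even integers. Here the core is $0$ and the blockers are odd integers.

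Limits are taken along sequences of triples $(n,p,\beta)$. The frontier is the regime
$$\omega\to0,\qquad \frac{d\,L}{np\,\omega}\to\kappa\in(0,\infty).\tag{1}$$
For the $F_1$-measure, it reads $np^2\sim d\log(1/p)/\kappa$. With $h(u)=u\log u-u+1$, define
$$
\begin{aligned}
\rho_{\rm erm}(\kappa)&=1/u, &&\text{where } h(u)/u=\kappa,\\
\rho_{\rm prop}(\kappa)&=1/u, &&\text{where } h(u)=\kappa,\\
\rho_{\rm all}(\kappa)&=\frac{\log u}{u-1}, &&\text{where } u-1-\log u=\kappa .
\end{aligned}
$$
Each equation has a unique root $u>1$, since its left-hand side increases from $0$ to $\infty$ on $(1,\infty)$. All three functions decrease continuously from $1$ to $0$.

## 3 Lower bounds under relative rarity

**Theorem 3.1.** *Assume (G2) and (1).*

1. *Every rule satisfies $\limsup\rho_n(\hat A)\le\rho_{\rm all}(\kappa)$.*
2. *Every proper rule satisfies $\limsup\rho_n(\hat A)\le\rho_{\rm prop}(\kappa)$.*
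3. *However ties are broken, $\limsup\rho_n(\hat A_{\rm erm})\le\rho_{\rm erm}(\kappa)$.*

*Sketch of proof.* Each block hides one cell on which the minority is $u$ times more frequent than on the others. Below a critical sample size, a rule can include this cell only by including many others. For proper rules, the blockers make such a union unprofitable. For unrestricted rules, we choose the ordinary cells so that adding them to the core leaves its score unchanged. Details are in Appendix B.

**Remark 3.1.** The laws in each hard family share the same marginal $P_X$ and satisfy $\eta=O(p)$. In part 1, the best member of $\mathcal G$ can be taken optimal among all classifiers. Thus neither unlabeled data nor a well-specified class improves that bound.

**Remark 3.2 (Range of the condition $np\to\infty$).** Suppose that $\omega$ stays bounded away from zero and $np\to\infty$. Lemma A.1(i), applied to $P_+$ and $P_X$ with $\nu=1$, gives $\sup_{\mathcal G}|\hat f-f|=o_P(f^*)$. Hence $\rho_n(\hat A_{\rm erm})\to1$, as the results of Aghbalou et al. (2023) suggest.

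Now suppose that (G2) holds, $\omega\to0$ and $np=o(L/\omega)$. Since a rule may ignore observations, Theorem 3.1 applies with arbitrarily large $\kappa$, and every rule has $\rho_n\to0$. For such classes, the condition $np\to\infty$ therefore stops being sufficient as soon as $\omega\to0$, however slowly.

## 4 Matching guarantees under relative rarity

### 4.1 A deviation inequality with the exact constant

In regime (1), a set of $P_+$-mass of order $\omega$ contains of order $L$ minority points. The logarithm of the number of competing sets has the same order. As in the law of Erdős and Rényi (1970), the whole Poisson rate function $h$ matters, and a Bernstein-type bound would lose the constant.

**Proposition 4.1.** *Assume (G1) and (1), and fix $u>1$. For any sequence of laws $P$, uniformly over $A\in\mathcal G$,*
$$\hat t(A)\log u\le(1+o_P(1))\big((u-1)\,t(A)+\kappa\big).$$

The proof uses a ghost sample much larger than the observed one, as in Devroye (1982) and Catoni (2007). It weights each trace according to its size, which is how (G1) enters.

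### 4.2 Two optimal rules

**The tested maximizer $\hat A_{\rm test}$.** Return $\hat A_{\rm erm}$ if $\hat f(\hat A_{\rm erm})\ge1/\rho_{\rm prop}(\kappa)$, and return $\mathcal X$ otherwise. This rule is proper.

**The aggregated rule $\hat A_\gamma$.** Fix $\gamma>0$. Let $u$ solve $u-1-\log u=\kappa$, and put
$$\rho=\rho_{\rm all}(\kappa),\qquad \bar x=\frac{\kappa}{\rho\,h(1/\rho)},\qquad \Theta=\{(1+\gamma)^i:i=0,1,\dots\}\cap[1,\bar x].$$
Split the sample into three parts of sizes $n_1=\lceil n/\sqrt L\rceil$, $n_2=n-2n_1$ and $n_1$.

1. *Net.* Let $T$ consist of the first $\ell=\lceil L^2/\omega\rceil$ covariates of the first part, together with all its minority covariates. Let $\mathcal N\subset\mathcal G$ contain one set for each trace on $T$. Give $\mathcal N$ the probability weights $w_1(A)\propto(|A\cap T|+2)^{-b-2}$.

2. *Mixture.* Write the second part as $(X_i,Y_i)_{i\le n_2}$. For each $\theta\in\Theta$, set $\xi(1)=u-1$ and $\xi(-1)=-(u-1)\theta p$, and define
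$$w_{i+1}(A)=w_i(A)\big(1+\xi(Y_i)\mathbf 1_A(X_i)\big),\qquad \pi_i=\frac{\sum_{A\in\mathcal N} w_i(A)\mathbf 1_A}{\sum_{A\in\mathcal N} w_i(A)},$$
$$g_i=\frac{\log(1+(u-1)\pi_i)}{\log u},\qquad \bar g_\theta=\frac1{n_2}\sum_{i=1}^{n_2} g_i .$$

3. *Selection.* Let $\mathcal C$ contain $\mathcal X$, the empirical maximizer computed on the second part, and all level sets $\{\bar g_\theta>z\}$ with $\theta\in\Theta$ and $z\in[0,1]$. Return a member of $\mathcal C$ with the largest empirical $F_\beta$-measure on the third part.

Under (1), this is well defined for all large $n$.

**Theorem 4.2.** *Assume (G1) and (1). Then*

1. *$\liminf\rho_n(\hat A_{\rm erm})\ge\rho_{\rm erm}(\kappa)$;*
2. *$\liminf\rho_n(\hat A_{\rm test})\ge\rho_{\rm prop}(\kappa)$;*
3. *$\liminf\rho_n(\hat A_\gamma)\ge\rho_{\rm all}(\kappa)/(1+\gamma)^2$ for every $\gamma>0$.*

Combining the two theorems and setting $\kappa=1/c$ gives our main result.

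**Corollary 4.3.** *Let $\mathcal G$ satisfy (G1) and (G2) with the same $d$. For instance, let it be the class of linear classifiers in $\mathbb R^D$, with $d=\lfloor D/2\rfloor\ge1$. Suppose that $\omega\to0$ and $np\sim c\,d\,\omega^{-1}\log(1/\omega)$ for some $c>0$. Then*
$$\rho_n(\hat A_{\rm erm})\to\rho_{\rm erm}(1/c),\qquad \sup_{\hat A\text{ proper}}\rho_n(\hat A)\to\rho_{\rm prop}(1/c),\qquad \sup_{\hat A}\rho_n(\hat A)\to\rho_{\rm all}(1/c).$$
*These limits are at least $\rho\in(0,1)$ exactly when $c$ is at least, respectively,*
$$c_{\rm erm}(\rho)=\frac1{\log(1/\rho)-1+\rho},\qquad c_{\rm prop}(\rho)=\rho\,c_{\rm erm}(\rho),\qquad c_{\rm all}(\rho)=\frac1{u-1-\log u},$$
*where $u>1$ solves $\log u/(u-1)=\rho$.*

By the second example of Section 2, the same constants describe the worst class of VC dimension $d$, with $\mathcal X$ added.

**Discussion.** The aggregated rule uses several known devices. Searching a grid of cost parameters for the F-measure comes from Parambath et al. (2014). Passing a weighted vote through a logarithmic link comes from prediction with expert advice (Vovk, 1990; Cesa-Bianchi et al., 1997). Averaging successive predictors is the progressive mixture method; see Audibert (2009).

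What is specific here is the tuning. Up to negligible terms, the mixture satisfies, for a near-optimal set $A$,
$$\big(t(\bar g_\theta)-\theta s(\bar g_\theta)\big)\log u\ \ge\ t(A)\log u-(u-1)\theta s(A)-\kappa .$$
Apart from $\kappa$, the right-hand side is the expected Poisson log-likelihood ratio for multiplying the minority intensity by $u$ on $A$. The lower bound plants exactly this alternative, with the same $u$, which is why the constants agree.

## 5 Numerical illustration

The table evaluates the formulas of Corollary 4.3. Entries are numbers of minority examples, in units of $d\,\omega^{-1}\log(1/\omega)$. They are limiting values, and no simulation is involved.

| Target fraction $\rho$ | Empirical maximizer | Best proper rule | Best rule |
|---|---|---|---|
| $0.1$ | $0.713$ | $0.0713$ | $0.0307$ |
| $0.5$ | $5.18$ | $2.59$ | $0.796$ |
| $0.9$ | $187$ | $168$ | $43.4$ |
| $1-\varepsilon$, $\varepsilon\to0$ | $\sim2/\varepsilon^2$ | $\sim2/\varepsilon^2$ | $\sim1/(2\varepsilon^2)$ |

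When data are scarce, the test matters most. As $\kappa\to\infty$, $\rho_{\rm erm}(\kappa)\sim e^{-1-\kappa}$, while the other two ratios are equivalent to $(\log\kappa)/\kappa$. When high accuracy is required, the test no longer helps, and aggregation saves a factor of four.

## 6 Conclusion

The condition $np\to\infty$ carries over from the balanced risk to the $F_\beta$-measure when $\beta^2p$ stays bounded away from zero. Beyond that range, we have computed the exact minority sample size for linear classifiers and for the worst VC classes. Empirical maximization is strictly suboptimal along the whole frontier, even among proper rules.

Our results are asymptotic and worst-case, the class is held fixed, and the two optimal rules are tuned using $p$. The exact constants for classes that satisfy (G1) but not (G2) remain open.

## References

Aghbalou, A., Portier, F. and Sabourin, A. (2023). Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.

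Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification.* IMS Lecture Notes 56.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R. and Warmuth, M. (1997). How to use expert advice. *J. ACM* 44.

Chan, T., Grant, E., Könemann, J. and Sharpe, M. (2012). Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*.

Chatterji, N., Haque, S. and Hashimoto, T. (2022). Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.

Chzhen, E. (2019). Optimal rates for F-score binary classification. arXiv:1905.04039.

Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

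Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* 12.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* 23.

Hanneke, S., Larsen, K. G. and Zhivotovskiy, N. (2024). Revisiting agnostic PAC learning. *FOCS*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kontorovich, A. and Pinelis, I. (2019). Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Ann. Statist.* 47.

Koyejo, O., Natarajan, N., Ravikumar, P. and Dhillon, I. (2014). Consistent binary classification with generalized performance metrics. *NeurIPS*.

Lipton, Z., Elkan, C. and Naryanaswamy, B. (2014). Thresholding classifiers to maximize F1 score. arXiv:1402.1892.

Mathiasen, M. E., Qian, J. and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

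Parambath, S. P., Usunier, N. and Grandvalet, Y. (2014). Optimizing F-measures by cost-sensitive classification. *NeurIPS*.

Singh, S. and Khim, J. (2022). Optimal binary classification beyond accuracy. *NeurIPS*; arXiv:2107.01777.

Vovk, V. (1990). Aggregating strategies. *COLT*.

Wellner, J. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* 45.

Wolfowitz, J. (1957). The coding of messages subject to chance errors. *Illinois J. Math.* 1.

Yan, B., Koyejo, O., Zhong, K. and Ravikumar, P. (2018). Binary classification with karmic, threshold-quasi-concave metrics. arXiv:1806.00640.

## A Auxiliary results

We write w.h.p. for "with probability tending to one".

**Lemma A.1.** *Let $Q_m$ be the empirical measure of $m\to\infty$ independent points with law $Q$. Both $Q$ and $\nu>0$ may depend on $m$. Then*
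$$\sup_{A\in\mathcal A}\frac{|Q_m(A)-Q(A)|}{\nu+Q(A)}=o_P(1)$$
*in each of the following cases:*

- *(i) $\mathcal A=\mathcal G$ and $m\nu/\log m\to\infty$;*
- *(ii) $\mathcal A$ is a finite chain of nested sets, possibly depending on $m$, and $m\nu\to\infty$.*

*Proof.* (i) We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). They give $\varepsilon$ with $\varepsilon^2=O(\log m/m)$ such that w.h.p., on all of $\mathcal G$,
$$Q-Q_m\le\varepsilon\sqrt Q,\qquad Q_m-Q\le\varepsilon\sqrt{Q_m}.$$
Hence $|Q_m-Q|\le\varepsilon\sqrt Q+\varepsilon^2$. This suffices because $\varepsilon^2=o(\nu)$.

(ii) The family $(Q_m(A))_{A}$ has the law of $(U_m(Q(A)))_A$, where $U_m$ is the uniform empirical distribution function. By Wellner (1978, Theorem 0), $\sup_{a\le z\le1}|U_m(z)/z-1|=o_P(1)$ whenever $ma\to\infty$. Take $a=\sqrt{(\nu\wedge1)/m}$, so that $a=o(\nu)$. For $z<a$, use $|U_m(z)-z|\le a\vee U_m(a)=O_P(a)$. ∎

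**Lemma A.2.** *Let $(\zeta_i)$ be a finite adapted sequence in $[0,1]$, and let $V$ be the sum of its conditional means given the past. If $\mu\to\infty$ is deterministic, then $\sum_i\zeta_i=V+o_P(1)(\mu+V)$.*

*Proof.* For $|\varepsilon|\le1$ we have $e^{\varepsilon\zeta_i}\le1+(\varepsilon+\varepsilon^2)\zeta_i$. Successive conditioning gives $\mathbb E\exp\big(\varepsilon(\sum\zeta_i-V)-\varepsilon^2V\big)\le1$. By Markov's inequality, $|\sum\zeta_i-V|>|\varepsilon|(\mu+V)$ has probability at most $2e^{-\varepsilon^2\mu}$. ∎

**Lemma A.3.** *For $D\ge2$, linear classifiers in $\mathbb R^D$ satisfy (G1) and (G2) with $d=\lfloor D/2\rfloor$.*

*Proof.* Clarkson and Shor (1989) show that halfspaces cut out $O(m^{\lfloor D/2\rfloor}(j+1)^{\lceil D/2\rceil})$ subsets of size at most $j$ from $m$ points in general position. Every trace on a finite set is strictly separable from its complement, so it survives a small perturbation of the points. The bound therefore holds for all finite sets, which gives (G1).

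For (G2), work in a subspace $\mathbb R^{2d}$. Take the points $(z,z^2,\dots,z^{2d})$ for $z=1,\dots,2dM+1$. Odd values of $z$ are blockers. Even values are cells, split arbitrarily into $d$ blocks of size $M$. The core is $(0,\dots,0,-C)$ with $C$ large. Affine functions on $\mathbb R^{2d}$ correspond to polynomials in $z$ of degree at most $2d$.

Given cells $z_1,\dots,z_d$, the polynomial $\frac12-\prod_i(z-z_i)^2$ is positive at these cells and negative at all other integers. Its leading coefficient is $-1$. For $C$ large enough, the corresponding affine function is therefore positive at the core, for each of the finitely many choices of cells. This proves (a).

For (b), split a trace into maximal runs of consecutive values of $z$. A run has more cells than blockers only if both its ends are cells, and then it has exactly one more. Such a run accounts for two sign changes of the polynomial. Hence there are at most $d$ of them. ∎

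We record two consequences of (1). Since $np\asymp L/\omega\to\infty$, we have $\hat p/p\to1$ in probability. Also $n\omega\asymp L/p$, while $\log n=O(\log(1/p))$ because $p\le\omega$. Lemma A.1(i), applied to $P_X$ with $\nu=\omega$, then yields
$$\hat f(A)=(1+o_P(1))\frac{\hat t(A)}{1+s(A)}\quad\text{uniformly over }\mathcal G.\tag{2}$$
The number of minority points in a nonrandom set $A$ is binomial with mean $np\,\omega\,t(A)$. Therefore
$$\hat f(A)=(1+o_P(1))f(A)\quad\text{for nonrandom }A\in\mathcal G\text{ with }t(A)\ge1/2.\tag{3}$$

## B Lower bound proofs

### B.1 Intermediate results

Fix constants $u>1$, $\theta\ge\sigma>0$ and $\theta_0\ge\sigma_0\ge0$, with $\theta_0=0$ if $\sigma_0=0$. Take the points of (G2) with $M=\lfloor1/(\omega L)\rfloor$. For $J\in\{1,\dots,M\}^d$, call cell $J_i$ of block $i$ *special*. Define the law $P_J$ by $P_J(Y=1)=p$ and the following masses.

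| Point | $P_X$ | $P_+$ |
|---|---|---|
| core | $\sigma_0\omega$ | $\theta_0\omega$ |
| ordinary cell | $\sigma\omega/d$ | $\theta\omega/d$ |
| special cell | $\sigma\omega/d$ | $u\theta\omega/d$ |

Under both measures, the blockers share the remaining mass equally.

The core and the cells have total mass $O(1/L)$ under both measures. Each blocker therefore has $P_X$-mass $K\omega$, with $K\sim L/d\to\infty$, and its $P_+$-mass is at most $K\omega$. Since $\eta=p\,dP_+/dP_X=O(p)$, the law $P_J$ is well defined for large $n$.

By (G2)(a), some $A_J\in\mathcal G$ picks out the core and the special cells. Thus
$$f^*\ge f(A_J)=\frac{\theta_0+u\theta}{1+\sigma_0+\sigma}.\tag{4}$$

From now on, $J$ is uniformly distributed and the sample is drawn from $P_J$. The ratio $\rho_n(\hat A)$ is at most the expectation of $1\wedge(f(\hat A)/f^*)$ in this experiment. The next lemma uses the change of measure behind the strong converse of Wolfowitz (1957).

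**Lemma B.1.** *Suppose that $\theta h(u)<\kappa$. For any rule, let $W$ be the number of cells in $\hat A$, and let $H$ be the number of special cells in $\hat A$. Then $H\le W/L$ w.h.p.*

*Proof.* Fix a block $i$ and condition on the other coordinates of $J$. Let $W_i$ be the number of cells of this block in $\hat A$. Put $q=p\theta/\sigma$. Let $Q$ be obtained from $P_J$ by keeping $P_X$ and changing $\eta$ from $uq$ to $q$ on the special cell of block $i$. The law $Q$ does not depend on $J_i$.

Let $N_j^+$ and $N_j^-$ count the two labels in cell $j$ of the block. The log-likelihood ratio of the hypothesis $J_i=j$ against $Q$ is
$$\Lambda_j=N_j^+\log u+N_j^-\log\frac{1-uq}{1-q}.$$
When $J_i=j$, both counts are binomial. Their means are equivalent to $u\theta L/\kappa$ and $n\sigma\omega/d$, and both diverge. The last logarithm is equivalent to $-(u-1)q$. Hence $\Lambda_{J_i}/L\to\theta h(u)/\kappa$ in probability.

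Choose $\alpha$ with $\theta h(u)/\kappa<\alpha<1$. Let $E_j$ be the event that $\hat A$ contains cell $j$ and $W_i\le L$. At most $L$ of the events $E_j$ can occur together, so
$$\mathbb P(E_{J_i})\le\mathbb P(\Lambda_{J_i}>\alpha L)+\frac{e^{\alpha L}}M\sum_{j=1}^MQ^{\otimes n}(E_j)\le o(1)+\frac{L\,\omega^{-\alpha}}M\to0 .$$
This bound does not depend on the conditioned coordinates. By a union bound over the $d$ blocks, w.h.p. every block whose special cell lies in $\hat A$ has more than $L$ cells in $\hat A$. ∎

### B.2 Proof of Theorem 3.1

**Part 1.** Let $u$ solve $u-1-\log u=\kappa$. Take $\theta=\sigma<\kappa/h(u)$, $\sigma_0>0$ and $\theta_0=1+\sigma_0$.

Consider the contribution of each point to $t-s$. The core contributes $1$, an ordinary cell $0$, a special cell $(u-1)\sigma/d$, and a blocker at most $0$. Since $s(\hat A)\ge\sigma W/d$, Lemma B.1 gives, w.h.p.,
$$t(\hat A)\le1+s(\hat A)+\frac{(u-1)\sigma H}d\le1+s(\hat A)+\frac{u-1}L\,s(\hat A).$$
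Thus $f(\hat A)\le1+(u-1)/L$ w.h.p. By (4),
$$\limsup\rho_n(\hat A)\le\frac{1+\sigma_0+\sigma}{1+\sigma_0+u\sigma}.$$
As $\sigma_0\downarrow0$ and $\sigma\uparrow\kappa/h(u)$, the right-hand side tends to
$$\frac{h(u)+\kappa}{h(u)+u\kappa}=\frac{(u-1)\log u}{(u-1)^2}=\rho_{\rm all}(\kappa).$$

For small $\sigma_0$, the set $A_J$ contains exactly the support points where $dP_+/dP_X>f(A_J)$. It then maximizes $t-f(A_J)s$, and hence $f$, over all sets. This justifies Remark 3.1.

**Part 2.** In this part and the next, take $\sigma_0=\theta_0=0$ and $\theta\le1$ with $\theta h(u)<\kappa$. Suppose that $A\in\mathcal G$ contains $k\ge1$ blockers. By (G2)(b),
$$t(A)\le kK+\frac{u(k+d)}d\le k(K+2u),\qquad s(A)\ge kK .$$
Therefore
$$f(A)\le1+2u/K=1+o(1).\tag{5}$$
If a proper rule returns a set without blockers, then $W\le d<L$. On the event of Lemma B.1 this forces $H=0$. Hence, w.h.p.,
$$\hat A\text{ contains a blocker, or }f(\hat A)\le\theta.\tag{6}$$

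Now choose $\theta=1$ and any $u>1$ with $h(u)<\kappa$. By (4), (5) and (6), $\limsup\rho_n(\hat A)\le(1+\sigma)/u$. Let $\sigma\downarrow0$, and let $u$ increase to the root of $h(u)=\kappa$.

**Part 3.** Take any $u>1$ with $h(u)/u<\kappa$. Choose $\theta\in(1/u,1]$ with $\theta h(u)<\kappa$, and then $\sigma\in(0,\theta]$ with $1+\sigma<u\theta$. By (3), $\hat f(A_J)\to u\theta/(1+\sigma)>1$ in probability.

Apply Lemma A.1(i) to the minority sample, conditionally on the labels, with $\nu=K\omega$. This is allowed because $npK\omega\asymp KL$ and $\log(np)\sim L$. Uniformly over $\mathcal G$, it gives
$$\hat t(A)\le t(A)+o_P(1)(K+t(A)).$$
Sets containing a blocker have $s(A)\ge K$. By (2) and (5), they satisfy $\hat f(A)\le1+o_P(1)$ uniformly.

It follows that w.h.p. no empirical maximizer contains a blocker. By (4) and (6), $\limsup\rho_n(\hat A_{\rm erm})\le(1+\sigma)/u$. Let $\sigma\downarrow0$, and let $u$ increase to the root of $h(u)/u=\kappa$. ∎

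## C Upper bound proofs

### C.1 Proof of Proposition 4.1

Condition on the labels. We may assume that the number $N$ of minority points satisfies $N\sim np$. Their covariates $Z_1,\dots,Z_N$ are independent with law $P_+$. Put $R=\lceil L\rceil$ and extend them to an independent sample $Z_1,\dots,Z_{RN}$. Let $j_1(A)$ count the points of $A$ among the first $N$, and let $j(A)$ count them among all $RN$.

Given the unordered extended sample, $j_1(A)$ is hypergeometric. Convex functions of a sum have no larger mean under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4). The conditional mean of $u^{j_1(A)}$ is therefore at most
$$\Big(1+\frac{(u-1)j(A)}{RN}\Big)^N\le e^{(u-1)j(A)/R}.$$

Put $a=u-1+1/R$. A trace with $j(A)=j$ has at most $j$ distinct elements. Summing over traces and using (G1), we obtain
$$\mathbb E\sup_{A\in\mathcal G}u^{j_1(A)}e^{-a\,j(A)/R}\le(RN+1)^d\sum_{j\ge0}(j+2)^be^{-j/R^2}=:\Gamma .$$
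The sum is $O(R^{2b+2})$ and $N\asymp L/\omega$. Hence $\log\Gamma=dL+O(\log L)$.

Given $Z_1,\dots,Z_N$, the mean of $j(A)/R$ is at most $j_1(A)/R+NP_+(A)$. By Jensen's inequality,
$$\mathbb E\sup_{A\in\mathcal G}\exp\big((\log u-a/R)\,j_1(A)-aNP_+(A)\big)\le\Gamma .$$
By Markov's inequality, with probability at least $1-1/L$ the exponent is at most $\log(L\Gamma)$ for every $A$. Dividing by $N\omega\sim dL/\kappa$ gives
$$(\log u-a/R)\,\hat t(A)\le a\,t(A)+\kappa+o(1).$$
Since $a\to u-1$ and $R\to\infty$, this proves the proposition. ∎

### C.2 Proof of Theorem 4.2, parts 1 and 2

Fix an arbitrary sequence of laws. It suffices to show that $f(\hat A)/f^*$ is at least the claimed value minus $o_P(1)$.

Choose a nonrandom $A^*\in\mathcal G$ with $f(A^*)\ge(1-\omega)f^*$. Eventually $t(A^*)\ge f(A^*)\ge1/2$. Put $\Phi=\hat f(\hat A_{\rm erm})$. By (3),
$$\Phi\ge\hat f(A^*)\ge(1-o_P(1))f^*\ge1-o_P(1).\tag{7}$$

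Apply Proposition 4.1 to $\hat A_{\rm erm}$, with a parameter $v>1$ in place of $u$. Divide by $1+s(\hat A_{\rm erm})\ge1$ and use (2). This gives
$$f(\hat A_{\rm erm})\ge\left(\frac{\log v-\kappa/\Phi}{v-1}-o_P(1)\right)\Phi .\tag{8}$$
The fraction is continuous and increasing in $\Phi$. It equals $1/v$ at $\Phi=x_v:=\kappa v/h(v)$.

For part 1, take $v=1/\rho_{\rm erm}(\kappa)$. Then $x_v=1$, and (7) and (8) give the result.

For part 2, take $v=1/\rho_{\rm prop}(\kappa)$, so that $x_v=v$. If $\Phi\ge v$, the rule returns $\hat A_{\rm erm}$, and (7) and (8) give a ratio of at least $1/v-o_P(1)$. If $\Phi<v$, then $f^*\le(1+o_P(1))v$ by (7). In that case the rule returns $\mathcal X$, and $f(\mathcal X)\to1$ gives the same ratio. ∎

### C.3 Proof of Theorem 4.2, part 3

We keep the arbitrary sequence of laws and the set $A^*$. Let $u$, $\rho$ and $\bar x=x_{1/\rho}$ be as in the definition of the rule, and put $\lambda=\log u$.

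**Step 1: selection.** Condition on the first two parts. Each $\bar g_\theta$ takes finitely many values, so $\mathcal C$ is a union of at most $|\Theta|+2$ finite chains. Since $n_1p\,\omega\asymp\sqrt L\to\infty$, Lemma A.1(ii) applies on the third part to both $P_+$ and $P_X$, with $\nu=\omega$. The criterion $\hat f$ computed on that part thus satisfies $|\hat f-f|=o_P(1)(1+f)$ uniformly over $\mathcal C$. As $\max_{\mathcal C}f\ge f(\mathcal X)\ge1/2$,
$$f(\hat A_\gamma)\ge(1-o_P(1))\max_{\mathcal C}f .$$

It remains to find a good member of $\mathcal C$. Passing to subsequences, assume that $f^*\to\varphi\in[1,\infty]$.

- If $\rho\varphi\le1+\gamma$, the set $\mathcal X$ has limiting ratio $1/\varphi\ge\rho/(1+\gamma)$.
- If $\varphi>\bar x$, apply (7) and (8) to the second part with $v=1/\rho$. This is allowed since $n_2\sim n$. The empirical maximizer on that part has ratio at least $\rho-o_P(1)$.

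In the remaining case, $\varphi$ is finite and there is $\theta\in\Theta$ with
$$(1+\gamma)\theta\le\rho\varphi\le(1+\gamma)^2\theta.\tag{9}$$
Write $\bar g=\bar g_\theta$. We will show that
$$f(\bar g)\ge\theta-o_P(1).\tag{10}$$
The level sets $B_z=\{\bar g>z\}$ satisfy
$$\int_0^1\big[t(B_z)-f(\bar g)(1+s(B_z))\big]\,dz=0,$$
so one of them has $f(B_z)\ge f(\bar g)$. By the second inequality in (9), the bound (10) therefore completes the proof.

**Step 2: the net.** Let $A^\circ\in\mathcal N$ have the same trace on $T$ as $A^*$. The two sets agree on the first $\ell$ covariates, and $\ell\omega/\log\ell\to\infty$. Lemma A.1(i) with $\nu=\omega$ gives
$$1+s(A^\circ)=(1+o_P(1))(1+s(A^*)).$$

The number of minority points of the first part that lie in $A^*$ tends to infinity in probability. Given their number, these points are independent with law $P_+(\cdot\mid A^*)$, and all of them lie in $A^\circ$. Lemma A.1(i) with $\nu=1$ gives $P_+(A^\circ\mid A^*)\to1$ in probability. Consequently,
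$$t(A^\circ)\ge(1-o_P(1))\,t(A^*)\ge(\varphi-o_P(1))(1+s(A^\circ)).\tag{11}$$

By (G1), the normalizing constant of $w_1$ is at most
$$(|T|+1)^d\sum_{j\ge0}(j+2)^{-2}\le(|T|+1)^d.$$
Moreover $\mathbb E|T|=O(L^2/\omega)$ and, since $f^*$ is bounded,
$$\mathbb E|A^*\cap T|\le\ell\omega\,s(A^*)+n_1p\,\omega\,t(A^*)=O\big(L^2(1+s(A^*))\big).$$
By Markov's inequality, w.h.p. $|T|+1\le L^3/\omega$ and $|A^*\cap T|+2\le L^3(1+s(A^*))$. On this event,
$$-\log w_1(A^\circ)\le dL+O(\log L)+(b+2)\,s(A^*).$$
With $\mu=n_2p\,\omega\sim dL/\kappa$, we obtain
$$-\mu^{-1}\log w_1(A^\circ)\le\kappa+o_P(1)(1+s(A^\circ)).\tag{12}$$

**Step 3: the mixture.** At step $i$, the total weight is multiplied by $1+\xi(Y_i)\pi_i(X_i)$. It starts at $1$ and is never below the weight of $A^\circ$. Hence
$$\sum_i\log\big(1+\xi(Y_i)\pi_i(X_i)\big)\ge\log w_1(A^\circ)+\sum_i\mathbf 1_{A^\circ}(X_i)\log\big(1+\xi(Y_i)\big).\tag{13}$$
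When $Y_i=1$, the term on the left equals $\lambda g_i(X_i)$. When $Y_i=-1$, two uses of $\log(1+z)\le z$ bound it by
$$-\theta p\,(u-1)\pi_i(X_i)\le-\theta p\,\lambda\, g_i(X_i).$$

The functions $g_i$ take values in $[0,1]$ and depend only on earlier observations. Lemma A.2, used with the scales $\mu$ and $\mu/p$, gives
$$\frac1\mu\sum_{Y_i=1}g_i(X_i)=t(\bar g)+o_P(1)(1+t(\bar g)),$$
$$\frac p\mu\sum_{Y_i=-1}g_i(X_i)=s(\bar g)-p\,t(\bar g)+o_P(1)(1+s(\bar g)).$$
The same relations hold with $\mathbf 1_{A^\circ}$ in place of $g_i$ and $\bar g$.

Now divide (13) by $\mu$. Use (12), the equivalence $\log(1+\xi(-1))\sim-(u-1)\theta p$, and the bound $t(A^\circ)=O(1+s(A^\circ))$. We get
$$
\begin{aligned}
&\lambda\big(t(\bar g)-\theta s(\bar g)\big)+o_P(1)\big(1+s(\bar g)+t(\bar g)\big)\\
&\qquad\ge\lambda\,t(A^\circ)-(u-1)\theta\,s(A^\circ)-\kappa-o_P(1)(1+s(A^\circ)).
\end{aligned}\tag{14}
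$$

By (9), $\lambda\varphi=(u-1)\rho\varphi\ge(1+\gamma)(u-1)\theta$. Together with (11), this shows that the right-hand side of (14) is at least
$$(u-1)\theta-\kappa+\big(\gamma(u-1)\theta-o_P(1)\big)(1+s(A^\circ)).$$
The last product is nonnegative w.h.p. Since $\theta\ge1$,
$$(u-1)\theta-\kappa\ge\theta(u-1-\kappa)=\theta\lambda .$$
Substituting in (14) and rearranging, we find
$$(1+o_P(1))\,t(\bar g)\ge(\theta-o_P(1))(1+s(\bar g)).$$
This is (10). ∎
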